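# STRONG OPTIMALITY FOR A BANG-BANG TRAJECTORY BY REARRANGEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Agrachev, Stefani, and Zezza on Mayer problems whose controls enter linearly and range over a simplex, with end points constrained to submanifolds. The theorem concerns a regular bang-bang extremal, normal or abnormal, with simple switching points at which the strict bang-bang Legendre condition holds. It states that the extremal is a strict strong local minimizer if the second variation with respect to the initial point and the switching times is positive definite. We show that, once the end point constraints are replaced by penalties, every nearby control can be rearranged, without raising the cost, into a bang-bang control with the same sequence of arcs as the reference one. This comparison uses only the first variation and the mean value theorem.

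**Key words.** optimal control, bang-bang controls, strong local optima, switching times, rearrangement

**AMS subject classifications.** Primary, 49K15; Secondary, 49K30

## 1. Introduction

Moving the initial point and the switching times of a bang-bang extremal produces a finite-dimensional minimization problem. Agrachev, Stefani, and Zezza [ASZ02, Theorem 2.6] proved that, under three regularity assumptions on the extremal, the second order sufficient condition for this small problem implies optimality among all uniformly close admissible trajectories. The aim of this paper is to give an elementary proof of their theorem, with the same hypotheses and the same conclusion.

The original proof covers a neighborhood of the trajectory by a field of extremals. It constructs the piecewise smooth flow of the maximized Hamiltonian, relates its tangent map to the second variation through a discrete Jacobi system, and deduces that the projected flow is invertible. Costs are then compared by means of the Poincaré–Cartan form, and strictness requires a further argument.

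Here we work directly on the competing control, which we change twice. First, the weight given to vector fields that are far from maximizing the Hamiltonian is transferred to the reference field. Only two fields then remain in use near each switching time. Second, we put these two fields in the reference order, keeping the total time spent on each. Along the straight segment of controls that realizes either change, the derivative of the cost has a sign. For the second change this is because the switching function is increasing for *every* nearby control that mixes only those two fields.

The rearranged control belongs to the finite-dimensional family, but it may miss the final constraint. We therefore penalize the constraints beforehand. The second variation is used only to make the reference point a strict local minimizer of a smooth function of finitely many variables, and we never need a formula for it. Strictness and the abnormal case come from the same chain of inequalities. We do not treat the algorithm for testing the second variation, which is a separate result of [ASZ02].

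The earlier proofs known to us follow two lines. Fields of extremals are used in [ASZ02, NS02], in [PS10] for a double switching time, and recently in [AM26] for normal piecewise regular extremals. The other line is Osmolovskii's theory of quadratic conditions [MO98, OM12], which rests on a second order analysis of general variations. Its quadratic form is identified with that of the switching time problem in [OM05, OM07]. See also [CW18] for a related approach to bang-bang problems through curvature functionals. The present proof needs no field of extremals, no second order expansion in the space of controls, and no identification of quadratic forms.

Several of our ingredients are known. The penalty is the one applied to the initial point in [ASZ02, section 4.3], and it rests on Finsler's lemma [Fin37]. Lemma 4.1 is an instance of the principle that weak convergence to a bang-bang control is strong; see [Vis84] and [DW23, Theorem 2.8]. The inequality behind the second change is Steffensen's [Ste18], a form of the bathtub principle. The persistence of transversal zeros of the switching function is familiar from stability theory [Fel03]. What is new, to our knowledge, is the use of the last two ideas along segments of nonextremal controls to obtain the exact comparison of Lemma 3.3. We prove all that we use, apart from standard facts on ordinary differential equations.

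## 2. Statement of the results

Let $M$ be a smooth finite-dimensional manifold, $X_1,\dots,X_m$ smooth vector fields on it, and $N_0,N_T$ smooth submanifolds carrying smooth functions $c_0,c_T$. Write $\Delta$ for the convex hull of the canonical basis $e_1,\dots,e_m$ of $\mathbb R^m$. The set $\mathcal U$ of controls consists of the measurable maps $u:[0,T]\to\Delta$, identified when they agree almost everywhere. We use the norm $\|u\|:=\sum_j\int_0^T|u_j|\,dt$. For fixed $T>0$ the problem is

$$\text{Minimize}\quad J(\xi):=c_0(\xi(0))+c_T(\xi(T))$$

over the *admissible* trajectories, namely the solutions of

$$\dot\xi(t)=\sum_{j=1}^m u_j(t)X_j(\xi(t)),\qquad u\in\mathcal U, \tag{2.1}$$

with $\xi(0)\in N_0$ and $\xi(T)\in N_T$.

We fix an admissible trajectory $\hat\xi$, with end points $x_0$ and $x_T$, whose control is bang-bang:

$$\hat u=e_{j_i}\ \text{ on }(t_{i-1},t_i),\qquad 0=t_0<t_1<\dots<t_r<t_{r+1}=T.$$

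Let $\pi:T^*M\to M$ be the projection and put

$$F_j(\ell):=\langle\ell,X_j(\pi\ell)\rangle,\qquad H:=\max_jF_j,\qquad H_i:=F_{j_i},\qquad \widehat H_t:=\sum_j\hat u_j(t)F_j .$$

An arrow denotes the Hamiltonian vector field of a function on $T^*M$. The adjoint equation of a control $u$ is

$$\dot\lambda(t)=\sum_j u_j(t)\vec F_j(\lambda(t)). \tag{2.2}$$

In coordinates $\lambda=(p,\xi)$, it consists of (2.1) and $\dot p=-p\sum_ju_jDX_j(\xi)$. Its solutions are the covectors transported by the flow of (2.1).

We suppose that $\hat\xi$ is a *Pontryagin extremal*. Thus there are $p_0\in\{0,1\}$ and a solution $\hat\lambda$ of (2.2) for $\hat u$, not both zero, such that $\pi\hat\lambda=\hat\xi$ and

$$\hat\lambda(0)=p_0\,dc_0(x_0)\ \text{ on }T_{x_0}N_0,\qquad \hat\lambda(T)=-p_0\,dc_T(x_T)\ \text{ on }T_{x_T}N_T,$$

$$H_i(\hat\lambda(t))=H(\hat\lambda(t)),\qquad t\in[t_{i-1},t_i],\quad i=1,\dots,r+1. \tag{2.3}$$

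Call an index $j$ *maximizing at $t$* if $F_j(\hat\lambda(t))=H(\hat\lambda(t))$. The three assumptions of [ASZ02] are the following.

**Assumption 2.1** (regularity). *At each $t\in[0,T]\setminus\{t_1,\dots,t_r\}$ exactly one index is maximizing.*

**Assumption 2.2** (simple switching points). *At each of $t_1,\dots,t_r$ exactly two indices are maximizing.*

**Assumption 2.3** (strict bang-bang Legendre condition). *For $i=1,\dots,r$, the function*

$$K_i:=\langle d(H_{i+1}-H_i),\vec H_{i+1}\rangle$$

*is positive at $\hat\lambda(t_i)$.*

The last assumption forces $j_i\ne j_{i+1}$. By (2.3), these are then the two maximizing indices at $t_i$.

The transversality conditions allow us to choose smooth functions $\alpha,\beta$ on $M$ with

$$\begin{aligned}
\alpha&=p_0c_0\ \text{ on }N_0\text{ near }x_0,&\qquad d\alpha(x_0)&=\hat\lambda(0),\\
\beta&=p_0c_T\ \text{ on }N_T\text{ near }x_T,&\qquad d\beta(x_T)&=-\hat\lambda(T).
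\end{aligned} \tag{2.4}$$

Only a neighborhood of the compact set $\hat\xi([0,T])$ matters in what follows. We therefore multiply the $X_j$ by a compactly supported function equal to $1$ near this set, so that all flows are globally defined.

### 2.1. The switching time subproblem

Fix $a>0$ with $2a<\min_i(t_i-t_{i-1})$. For $\varepsilon\in(-a,a)^r$, let $u^\varepsilon$ be the control equal to $e_{j_i}$ on $(t_{i-1}+\varepsilon_{i-1},\,t_i+\varepsilon_i)$, where $\varepsilon_0=\varepsilon_{r+1}=0$. Let $S_t(x,\varepsilon)$ be its trajectory starting from $x$, and write $\widehat S_t:=S_t(\cdot,0)$. The map $S_T$ is smooth, being a composition of flows of the $X_{j_i}$ for times that are affine in $\varepsilon$. The subproblem is to minimize

$$\gamma(x,\varepsilon):=\alpha(x)+\beta(S_T(x,\varepsilon))$$

under the constraints $x\in N_0$ and $S_T(x,\varepsilon)\in N_T$.

Since $\hat\lambda$ is transported by the reference flow, (2.3) and (2.4) give

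$$\partial_x\gamma(x_0,0)=d\alpha(x_0)-\hat\lambda(0)=0,\qquad \partial_{\varepsilon_i}\gamma(x_0,0)=(H_{i+1}-H_i)(\hat\lambda(t_i))=0. \tag{2.5}$$

Hence the Hessian $D^2\gamma(x_0,0)$ is intrinsically defined. The *second variation at the switching points* is the restriction of $\frac12D^2\gamma(x_0,0)$ to

$$\mathcal N:=\{(\delta x,\varepsilon)\in T_{x_0}N_0\times\mathbb R^r:\ S_{T*}(\delta x,\varepsilon)\in T_{x_T}N_T\},$$

where $S_{T*}$ is the differential of $S_T$ at $(x_0,0)$.

**Theorem 2.4** ([ASZ02, Theorem 2.6]). *Let the bang-bang Pontryagin extremal $\hat\xi$ satisfy Assumptions 2.1–2.3, and let its second variation at the switching points be positive definite. Then $\hat\xi$ has a $C^0$ neighborhood in which every admissible trajectory $\xi\neq\hat\xi$ satisfies $J(\xi)>J(\hat\xi)$. If $p_0=0$, then $\hat\xi$ has a $C^0$ neighborhood containing no other admissible trajectory.*

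*Remark 2.5.* As in [ASZ02], Assumption 2.1 includes the times $0$ and $T$, and the theorem would be false with $(0,T)$ in place of $[0,T]$. On $\mathbb R^3$, with coordinates $z_1,z_2,z_3$, take

$$X_1=\partial_1,\quad X_2=\partial_1+\partial_2+z_1\partial_3,\quad N_0=\{0\},\quad N_T=\mathbb R^3,\quad c_0=0,\quad c_T=z_3-z_2^2.$$

For $\hat u\equiv e_1$ we have $\mathcal N=\{0\}$ and $(F_1-F_2)(\hat\lambda(t))=t$. Nevertheless, using $X_2$ on $[0,s]$ lowers the cost by $s^2/2$.

## 3. The rearrangement at the switching points

In this section the end point constraints and the second variation play no role. We suppose that Assumptions 2.1–2.3 hold and that $\alpha,\beta$ are any smooth functions satisfying (2.4).

For $(x,u)\in M\times\mathcal U$, let $\xi_{x,u}$ be the solution of (2.1) starting from $x$. Let $\lambda_{x,u}$ be the solution of (2.2) with final value $-d\beta(\xi_{x,u}(T))$, and put

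$$\Phi(x,u):=\alpha(x)+\beta(\xi_{x,u}(T)).$$

Thus $\lambda_{x_0,\hat u}=\hat\lambda$ and $\Phi(x,u^\varepsilon)=\gamma(x,\varepsilon)$. We fix a Riemannian distance on $M$ and set

$$B_\delta:=\{(x,u)\in M\times\mathcal U:\ \operatorname{dist}(x,x_0)<\delta,\ \|u-\hat u\|<\delta\}.$$

Note that $B_\delta$ is convex in $u$.

We begin with the usual first variation formula, in mean value form.

**Lemma 3.1.** *For $x\in M$ and $u,v\in\mathcal U$, there is a control $w$ on the segment joining $u$ and $v$ such that*

$$\Phi(x,u)-\Phi(x,v)=\int_0^T\sum_j\big(v_j(t)-u_j(t)\big)\,F_j(\lambda_{x,w}(t))\,dt .$$

*Proof.* Put $w^s:=v+s(u-v)$ for $s\in[0,1]$, and write $\xi:=\xi_{x,w^s}$ and $\lambda:=\lambda_{x,w^s}$. The derivative $\zeta:=\partial_s\xi$ vanishes at $t=0$ and satisfies, in coordinates,

$$\dot\zeta=\sum_jw^s_j\,DX_j(\xi)\,\zeta+\sum_j(u_j-v_j)X_j(\xi).$$

By the adjoint equation, $\frac{d}{dt}\langle\lambda,\zeta\rangle=\sum_j(u_j-v_j)F_j(\lambda)$. Therefore

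$$\frac{d}{ds}\Phi(x,w^s)=-\langle\lambda(T),\zeta(T)\rangle=\int_0^T\sum_j(v_j-u_j)F_j(\lambda)\,dt,$$

and the mean value theorem in $s$ gives the result. $\square$

Next we record what the assumptions say about nearby controls. By Assumption 2.3 we can decrease $a$ so that $K_i\circ\hat\lambda$ is positive on the closure of

$$I_i:=(t_i-a,\,t_i+a),\qquad i=1,\dots,r.$$

These intervals are disjoint and contained in $(0,T)$. Define the set of indices *allowed at time $t$* by

$$A(t):=\{j_i:\ 1\le i\le r+1,\ \ t_{i-1}-a<t<t_i+a\}.$$

On $I_i$ it equals $\{j_i,j_{i+1}\}$. Outside these intervals it contains only the index used by $\hat u$.

**Lemma 3.2.** *There are $c>0$ and $\delta\in(0,2a)$ such that, for every $(x,w)\in B_\delta$ and almost every $t$,*

$$(\widehat H_t-F_j)(\lambda_{x,w}(t))\ge c\qquad\text{if } j\notin A(t), \tag{3.1}$$

$$K_i(\lambda_{x,w}(t))\ge c\qquad\text{if } t\in I_i. \tag{3.2}$$

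*Proof.* By Assumptions 2.1 and 2.2, every index maximizing at $t$ belongs to $A(t)$. So the continuous function $(H-F_j)\circ\hat\lambda$ is positive on the compact set $\{t\in[0,T]:j\notin A(t)\}$. By (2.3) and the choice of $a$, both inequalities therefore hold along $\hat\lambda$ with some constant $2c>0$.

It remains to note that $\lambda_{x,w}\to\hat\lambda$ uniformly as $x\to x_0$ and $\|w-\hat u\|\to0$. This is the standard continuous dependence of solutions. It follows from Gronwall's inequality, applied in finitely many charts, first forward to (2.1) and then backward to (2.2). $\square$

The following comparison is the main step of the proof.

**Lemma 3.3.** *For every $(x,u)\in B_\delta$ there is $\varepsilon\in(-a,a)^r$ such that $2\sum_i|\varepsilon_i|\le\|u-\hat u\|$ and*

$$\Phi(x,u)\ge\gamma(x,\varepsilon),$$

*with equality only if $u=u^\varepsilon$.*

*Proof. Step 1: removing the indices that are not allowed.* Transfer their weight to the reference vertex by setting

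$$v(t):=u(t)+\sum_{j\notin A(t)}u_j(t)\,\big(\hat u(t)-e_j\big).$$

Then $v\in\mathcal U$, and each $v_j(t)$ lies between $u_j(t)$ and $\hat u_j(t)$. Hence $\|v-\hat u\|\le\|u-\hat u\|$, and the control $w$ given by Lemma 3.1 satisfies $(x,w)\in B_\delta$. By (3.1),

$$\Phi(x,u)-\Phi(x,v)=\int_0^T\sum_{j\notin A(t)}u_j\,(\widehat H_t-F_j)(\lambda_{x,w})\,dt\ \ge\ \frac c2\,\|u-v\|. \tag{3.3}$$

*Step 2: ordering the two remaining indices.* On $I_i$ the control $v$ takes values in the edge $[e_{j_i},e_{j_{i+1}}]$, and outside these intervals it equals $\hat u$. Define

$$\varepsilon_i:=\int_{I_i}(v_{j_i}-\hat u_{j_i})\,dt,\qquad \tau_i:=t_i+\varepsilon_i .$$

Then $2\sum_i|\varepsilon_i|\le\|v-\hat u\|\le\|u-\hat u\|<\delta<2a$. So $u^\varepsilon$ is defined, and $(x,u^\varepsilon)\in B_\delta$ because $\|u^\varepsilon-\hat u\|=2\sum_i|\varepsilon_i|$.

On $I_i$, the component $u^\varepsilon_{j_i}$ equals $1$ before $\tau_i$ and $0$ after it. Consequently the function $y_i:=v_{j_i}-u^\varepsilon_{j_i}$ on $I_i$ satisfies

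$$\int_{I_i}y_i\,dt=0,\qquad y_i\le0\ \text{ before }\tau_i,\qquad y_i\ge0\ \text{ after }\tau_i. \tag{3.4}$$

Lemma 3.1 now provides a new control $w$, on the segment joining $v$ and $u^\varepsilon$, such that

$$\Phi(x,v)-\Phi(x,u^\varepsilon)=\sum_{i=1}^r\int_{I_i}y_i\,\sigma_i\,dt,\qquad \sigma_i:=(H_{i+1}-H_i)\circ\lambda_{x,w}.$$

Again $(x,w)\in B_\delta$. On $I_i$ the control $w$ also takes values in $[e_{j_i},e_{j_{i+1}}]$, so there $\lambda_{x,w}$ is an integral curve of

$$\vec H_{i+1}-w_{j_i}(t)\,(\vec H_{i+1}-\vec H_i).$$

The derivative of $H_{i+1}-H_i$ along its own Hamiltonian field $\vec H_{i+1}-\vec H_i$ is zero. Hence, whatever the values of $w_{j_i}$, the Lipschitz function $\sigma_i$ satisfies

$$\dot\sigma_i=K_i(\lambda_{x,w})\ge c\quad\text{a.e. on }I_i,$$

by (3.2). Together with (3.4), this gives

$$\Phi(x,v)-\Phi(x,u^\varepsilon)=\sum_{i=1}^r\int_{I_i}y_i(t)\big(\sigma_i(t)-\sigma_i(\tau_i)\big)\,dt\ \ge\ c\sum_{i=1}^r\int_{I_i}|y_i(t)|\,|t-\tau_i|\,dt. \tag{3.5}$$

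Adding (3.3) and (3.5) proves the inequality. Equality forces $u=v$ and $y_i=0$ for all $i$, that is, $u=u^\varepsilon$. $\square$

## 4. Proof of the theorem

To apply Lemma 3.3 we need two more facts. Trajectories close to $\hat\xi$ must have controls close to $\hat u$, and $\alpha,\beta$ must be chosen so that $(x_0,0)$ is a strict local minimizer of $\gamma$ without constraints.

### 4.1. From trajectories to controls

**Lemma 4.1.** *Let Assumption 2.1 hold. If the pairs $(\xi^n,u^n)$ solve (2.1) and $\xi^n\to\hat\xi$ uniformly, then $\|u^n-\hat u\|\to0$.*

*Proof.* Put $\phi_t:=\alpha\circ\widehat S_t^{-1}$. This function is smooth in $(t,x)$ on each $[t_{i-1},t_i]\times M$, and it satisfies

$$\partial_t\phi_t=-\widehat H_t\circ d\phi_t,\qquad d\phi_t(\hat\xi(t))=\hat\lambda(t).$$

Differentiating $\phi_t(\xi^n(t))$ and integrating over $[0,T]$, we get

$$\phi_0(\xi^n(0))-\phi_T(\xi^n(T))=\sum_j\int_0^Tu^n_j(t)\,(\widehat H_t-F_j)\big(d\phi_t(\xi^n(t))\big)\,dt.$$

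The left side tends to $\alpha(x_0)-\alpha(x_0)=0$, and $d\phi_t(\xi^n(t))\to\hat\lambda(t)$ uniformly. The functions $g_j:=(H-F_j)\circ\hat\lambda$ are nonnegative, so (2.3) yields $\int_0^Tu_j^ng_j\,dt\to0$ for each $j$.

By Assumption 2.1, $g_j>0$ almost everywhere on $E_j:=\{t:\hat u_j(t)=0\}$. For any $\eta>0$,

$$\int_{E_j}u^n_j\,dt\le\operatorname{meas}\{t\in E_j:g_j(t)<\eta\}+\frac1\eta\int_0^Tu^n_jg_j\,dt.$$

Letting $n\to\infty$ and then $\eta\to0$, we conclude that $\|u^n-\hat u\|=2\sum_j\int_{E_j}u^n_j\,dt\to0$. $\square$

### 4.2. A penalty at both end points

**Lemma 4.2.** *If the second variation at the switching points is positive definite, then $\alpha,\beta$ can be replaced by functions, still satisfying (2.4), for which $(x_0,0)$ is a strict local minimizer of $\gamma$ on $M\times(-a,a)^r$.*

*Proof.* Take independent local defining functions of $N_0$ at $x_0$, and let $q_0$ be a smooth function on $M$ equal near $x_0$ to the sum of their squares. Define $q_T$ in the same way for $N_T$ at $x_T$. For every $\rho>0$, the functions $\alpha+\rho q_0$ and $\beta+\rho q_T$ satisfy (2.4). By (2.5), the corresponding function $\gamma_\rho$ has a critical point at $(x_0,0)$. Its Hessian there is $D^2\gamma(x_0,0)+\rho Q$, where

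$$Q[\delta x,\varepsilon]^2:=D^2q_0(x_0)[\delta x]^2+D^2q_T(x_T)[S_{T*}(\delta x,\varepsilon)]^2.$$

The form $Q$ is nonnegative and vanishes exactly on $\mathcal N$. The unit vectors of $T_{x_0}M\times\mathbb R^r$ on which $D^2\gamma(x_0,0)\le0$ form a compact set disjoint from $\mathcal N$, so $Q$ has a positive lower bound on that set. Hence $D^2\gamma(x_0,0)+\rho Q$ is positive definite for large $\rho$. $\square$

### 4.3. The proof

Choose $\alpha,\beta$ as in Lemma 4.2, and apply section 3 with this choice. Let $\xi$ be an admissible trajectory with control $u$, and put $x:=\xi(0)$.

By Lemma 4.1, both $\operatorname{dist}(x,x_0)$ and $\|u-\hat u\|$ are as small as we wish when $\xi$ lies in a sufficiently small $C^0$ neighborhood of $\hat\xi$. Then Lemma 3.3 applies, and the point $(x,\varepsilon)$ it provides lies in a neighborhood on which $(x_0,0)$ is the only minimizer of $\gamma$. Using (2.4), we obtain

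$$p_0J(\xi)=\Phi(x,u)\ \ge\ \gamma(x,\varepsilon)\ \ge\ \gamma(x_0,0)=p_0J(\hat\xi). \tag{4.1}$$

If both inequalities are equalities, then $u=u^\varepsilon$ and $(x,\varepsilon)=(x_0,0)$, so $\xi=\hat\xi$. Thus every admissible $\xi\ne\hat\xi$ in the neighborhood satisfies

$$p_0J(\xi)>p_0J(\hat\xi).$$

For $p_0=1$ this is strict strong local optimality. For $p_0=0$ the inequality is impossible, so $\hat\xi$ is the only admissible trajectory in the neighborhood. Theorem 2.4 is proved. $\square$

*Remark 4.3.* Suppose that Assumptions 2.1–2.3 hold and that $N_T=M$, so that $p_0=1$. The rearrangement keeps the initial point, so $(x,\varepsilon)$ is feasible for the subproblem and (4.1) needs no penalty. In this case, if $(x_0,0)$ is a local minimizer of the subproblem, then $\hat\xi$ is a strong local minimizer, even when the second variation is degenerate. If the former minimum is strict, so is the latter.
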